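# A universal decay law for the $k$-flip Ising game on networks of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-flip Ising game, $k$ of the $N$ agents, drawn at random, revise their strategies at the same moment. Kovalenko and Leonidov found numerically that on the complete graph the mean decay time $T_k$ of a metastable state can first fall and then grow with $k$. For Gumbel noise and symmetric couplings we prove that

$$T_k=(1+o(1))\,k^{-1}\,T_1^{\,1+\frac{k-1}{2N}} .$$

We assume that local fields are bounded, that couplings have size at most $\kappa\ge 1/N$, that the single-flip dynamics settles in the metastable phase or in a trapping target within $t\ge\ln^2N$ sweeps, and that $k^4\kappa t\to0$. We verify the settling assumption for dense networks with nondegenerate mean-field equilibria and couplings of either sign, and for bistable ferromagnetic expanders of degree $\gg\ln^2N$, including Erdős–Rényi graphs. If $N^{-1}\ln T_1\to\Delta>0$, the fastest decay in this range of $k$ occurs, up to a tie, at $k=\lceil 1/(e^{\Delta/2}-1)\rceil$. On the complete graph we prove that this value is optimal among all $1\le k\le N$.

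## Introduction

Interacting binary units serve as models of magnets [1], neural networks [2, 3] and populations making noisy choices [4]. In discrete time one must say how many units move in one step. Both extreme choices satisfy detailed balance: single-flip dynamics with respect to the Gibbs measure, and fully parallel dynamics with respect to the measure found by Peretto [3]. Between them no general formula for the stationary distribution is known.

Kovalenko and Leonidov [5] asked whether letting $k$ agents move together shortens the life of a metastable state. They computed the transition matrix on the complete graph and observed that the mean decay time can have a minimum at an intermediate value $k_{\min}$. They estimated its position heuristically and stated without proof that $k_{\min}/N\sim1/N$. This leaves open what the dependence on $k$ is, and whether the effect is special to the complete graph.

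The closest rigorous results concern reversible chains. Metastability under fully parallel updating is reviewed in [6]. For single-flip dynamics on dense random networks, decay times were compared with their mean-field values up to polynomial factors in [7], and up to random factors of order one in [8]. Partially parallel updating has been simulated on lattices [9]. Gibbs sampling with outdated information was analysed in [10, 11] under Dobrushin's condition, which excludes metastability. That a short delay shifts an activation barrier is known from formal expansions for low-dimensional systems [12, 13].

We show that, for Gumbel noise on networks of large degree, and for $k$ in a growing range,

$$T_k\sim k^{-1}\,T_1^{\,1+\frac{k-1}{2N}} .$$

The hypotheses are conditions (1) and (2) below, together with a relaxation property of the single-flip chain alone. The factor $1/k$ is the expected gain from parallel play. The exponent says that the barrier grows as if the population had $N+(k-1)/2$ members. The network, the temperature and the external fields enter only through $T_1$. The relative error tends to zero, although the proof never computes $T_1$.

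The proof rests on two facts. A weighted geometric mean of the Gibbs and Peretto measures is almost stationary for the $k$-flip chain. The logarithm of the ratio of these two measures equals the free energy, to leading order, both in the metastable phase and at the top of the barrier.

The paper is organised as follows.

Section 1 compares the $k$-flip and single-flip chains. Paragraph 1.1 defines the game and paragraph 1.2 treats its transition matrix. Paragraphs 1.3 and 1.4 prove the two facts above. Paragraph 1.5 expresses decay times through eigenvalues.

Section 2 contains the main results. Paragraph 2.1 proves the decay law, paragraph 2.2 applies it to two classes of networks, and paragraph 2.3 finds $k_{\min}$.

Appendices A and B verify the relaxation property. Appendix C treats large $k$ on the complete graph.

## 1. The $k$-flip dynamics on a network

### 1.1 General description

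A configuration is a vector $x\in\{\pm1\}^N$, and its local fields are $h(x)=Jx+H$. The inverse temperature is absorbed in $J$ and $H$. The matrix $J$ is symmetric with zero diagonal. For a fixed $K\ge1$ we assume the first relation below and define $\kappa$ by the second:

$$\max_i\Big(\sum_j|J_{ij}|+|H_i|\Big)\le K,\qquad \kappa=\max\{1/N,\ \max_{i,j}|J_{ij}|\}. \tag{1}$$

On a graph of degree $d$ with equal couplings of order $1/d$, $\kappa$ is of order $1/d$. The zero diagonal follows the general definition in [5]. The complete-graph formulas there also count an agent's own strategy, which shifts each field by $O(1/N)$; we do not treat that variant.

Under Gumbel noise a revising agent in the field $h$ chooses $s=\pm1$ with probability $p(s|h)=e^{hs}/(2\cosh h)$. When the agents of a set $R$ revise together, the transition probability is

$$P_R(x,y)=\prod_{i\in R}p(y_i|h_i(x))$$

if $y=x$ outside $R$, and zero otherwise. The $k$-flip matrix $P_k$ is the average of $P_R$ over all sets of size $k$. The matrix $P_1$ is reversible for the unnormalised Gibbs measure

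$$\mu(x)=\exp\left(\tfrac12x^TJx+H\cdot x\right).$$

We let $N\to\infty$. Throughout Section 1 and paragraph 2.1 the integers $k=k_N$ and $t=t_N$ satisfy

$$t\ge\ln^2N,\qquad k^4\kappa t\to0. \tag{2}$$

In particular $k=o(N^{1/4})$ and $t=o(N)$. Put

$$P=P_k,\qquad Q=(P_1)^k,\qquad \theta=k^4\kappa/N,\qquad n=\lceil3Nt/k\rceil ,$$

so that $n\theta\to0$. By (2) we can also fix an integer $\ell$ with $k^2\ln N\ll\ell\ll\kappa^{-1/2}$.

Constants $c,C>0$ do not depend on $N$ or $k$, and all estimates are uniform in the configurations. Measures are compared in total variation, and $\|\cdot\|$ is the Euclidean or operator norm. A *sweep* is $N$ single-flip steps, and "w.h.p." means with probability $1-o(1)$.

### 1.2 Transition matrix

Write $\sigma(S)=\sum_{i,j\in S}|J_{ij}|$. Both $P(x,y)$ and $Q(x,y)$ vanish unless the set $S$ on which $x$ and $y$ differ has at most $k$ elements.

**Lemma 1.** *If $|S|\le k$, then $P(x,y)/Q(x,y)=1+O(\sigma(S)+k^2/N)$. Moreover,*

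$$\sum_yQ(x,y)\,\big(\sigma(S)+k^2/N\big)^2\le C\theta .$$

*Proof.* A step of $Q$ draws $k$ sites independently and updates them in turn. Let $R$ be the set of sites drawn. During these updates the field at $i\in R$ stays within $2\sum_{j\in R}|J_{ij}|$ of $h_i(x)$. Fix the sequence of sites and condition successively on the last update of each site. This shows that the chain ends at $y$ with probability $P_R(x,y)e^{O(\sigma(R))}$. Here $\sigma(R)\le k^2\kappa\to0$.

Given its size, $R$ is uniform, and $|R|=k-j$ has probability at most $(k^2/N)^j$. Also $P_l(x,y)\le CP_{l+1}(x,y)$, because an additional reviser keeps her strategy with probability at least $c$. So the terms with $j\ge1$ add up to $O(k^2/N)P(x,y)$, and

$$Q(x,y)/P(x,y)=1+O\big(k^2/N+\mathbb E'\sigma(R)\big).$$

Here $\mathbb E'$ averages over $k$-sets $R\supset S$ with weights proportional to $P_R(x,y)$. Exchanging two sites outside $S$ changes a weight by a bounded factor. Hence a given site outside $S$ lies in $R$ with probability at most $Ck/N$, and a given pair with probability at most $Ck^2/N^2$. By (1), $\mathbb E'\sigma(R)\le\sigma(S)+Ck^2/N$. This proves the first claim.

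For a uniform $k$-set, the Cauchy–Schwarz inequality gives

$$\mathbb E\,\sigma(R)^2\le k^2(k/N)^2\sum_{i,j}J_{ij}^2\le K\theta. \tag{3}$$

The second claim follows from (3), since $Q\le2P$, $S\subset R$ and $k^4/N^2\le\theta$. ∎

### 1.3 An almost stationary distribution

Define

$$G(x)=\tfrac12x^TJx-\sum_i\ln\big(2\cosh h_i(x)\big),\qquad \varepsilon=\frac{k-1}{2(N-1)},\qquad \nu=\mu e^{-\varepsilon G}.$$

Peretto's measure is $\mu e^{-G}$, so $\nu$ is the geometric mean mentioned in the Introduction. Let $\hat P(x,y)=\nu(y)P(y,x)/\nu(x)$. The rows of $\hat P$ would sum to one if $\nu$ were stationary.

**Lemma 2.** *We have $\sum_y\hat P(x,y)=1+O(\theta)$. For $M=P$ and for $M=\hat P$, the weights that $M$ and $Q$ give to $n$-step paths from any starting point differ by $o(1)$ in total variation.*

*Proof.* Draw a uniform $k$-set $R$, and then draw $y$ from $P_R(x,\cdot)$. Put $h=h(x)$, $b=\tanh h-x$ and $\xi=(y-\tanh h)_R$, where the subscript sets the coordinates outside $R$ to zero. Then $y-x=\xi+b_R$. With $\eta=J(y-x)$,

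$$\begin{aligned}Y_0:=\ln\frac{\mu(y)P_R(y,x)}{\mu(x)P_R(x,y)}&=\sum_{i\in R}\Big[\eta_i\frac{x_i+y_i}2-\ln\frac{\cosh(h_i+\eta_i)}{\cosh h_i}\Big]\\&=\tfrac12\xi^TJ\xi-\tfrac12b_R^TJb_R-r,\end{aligned} \tag{4}$$

where $0\le r\le\frac12\sum_{i\in R}\eta_i^2\le2\sigma(R)^2$. Given $R$, the $\xi_i$ are independent and centred. Since $J_{ii}=0$, (3) gives

$$\mathbb EY_0=-\frac{k(k-1)}{2N(N-1)}\,b^TJb+O(\theta).$$

Next, $\|\eta\|^2\le4Kk^2\kappa$, so Taylor's formula gives $G(y)-G(x)=-(y-x)^TJb+O(k^2\kappa)$. As $\mathbb E(y-x)=kb/N$,

$$-\varepsilon\,\mathbb E[G(y)-G(x)]=\frac{k(k-1)}{2N(N-1)}\,b^TJb+O(\theta).$$

The main terms cancel, so $Y=Y_0-\varepsilon(G(y)-G(x))$ has mean $O(\theta)$. One flip changes $G$ by at most $4K$, which gives $|Y|\le C(\sigma(R)+k^2/N)$. Therefore $\sum_y\hat P(x,y)=\mathbb Ee^Y=1+O(\theta)$.

By reversibility of $Q$,

$$\hat P(x,y)/Q(x,y)=e^{-\varepsilon(G(y)-G(x))}P(y,x)/Q(y,x),$$

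so Lemma 1 also holds with $\hat P$ in place of $P$. For both choices of $M$, the one-step ratio $M/Q$ thus has first and second moments $1+O(\theta)$ under $Q$. Its product along $n$ steps has first and second moments $e^{O(n\theta)}\to1$, and so tends to $1$ in $L^2$. ∎

### 1.4 The effective potential

The next lemma identifies $G$ with the free energy on any set that carries a fair share of the mass of its own neighbourhood. Let $U^j$ be the set of configurations within $j$ flips of $U$.

**Lemma 3.** *Suppose that $\mu(U^\ell)\le N^3W$ for a number $W>0$. Then $|G+\ln W|=o(N/k)$ on $U$, except on a set of $\mu$-mass at most $WN^{-k}$.*

*Proof.* Note that $\Pi(x):=\prod_ip(x_i|h_i(x))=\mu(x)e^{G(x)}$.

*Upper bound.* We use the covering argument of Basak and Mukherjee [14]. Let $\eta=\kappa^{1/3}$. Since $\operatorname{tr}J^2\le K\kappa N$, at most $K\eta N$ eigenvalues of $J$ exceed $\eta$ in modulus. Also $\|J\|\le K$. So the vectors $h(x)$ are covered by $(C/\eta)^{K\eta N}$ balls of radius $2\eta\sqrt N$.

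Replacing $h(x)$ by the centre of its ball changes $\ln\Pi(x)$ by at most $4\eta N$ and turns $\Pi$ into a product probability measure. Hence

$$\ln\sum_x\mu(x)e^{G(x)}\le CN\kappa^{1/3}\ln(1/\kappa)=o(N/k).$$

By Markov's inequality, $G\le-\ln W+o(N/k)$ outside a set of mass $\frac12WN^{-k}$.

*Lower bound.* Let $g$ be the least number for which $S=U\cap\{G\le g\}$ has mass at least $\frac12WN^{-k}$. If there is none, we are done. Otherwise it suffices to show that $g\ge-\ln W-o(N/k)$.

Since $\mu(S^\ell)\le2N^{k+3}\mu(S)$, some $j<\ell$ satisfies

$$\ln\frac{\mu(S^{j+1})}{\mu(S^j)}\le\zeta:=\frac{\ln(2N^{k+3})}{\ell}=o(1/k).$$

Let $\gamma$ be $\mu$ conditioned on $S^{j+1}$. It gives mass at least $1-\zeta$ to $S^j$, and on $S^j$ its one-site conditional probabilities are $p(x_i|h_i(x))$. The entropy of $\gamma$ is at least the sum of the entropies of each spin given all the others. It is therefore at least $-\gamma(\ln\Pi)-CN\zeta$. It also equals $\ln\mu(S^{j+1})-\gamma(\ln\mu)$. Thus

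$$\ln(N^3W)\ge\ln\mu(S^{j+1})\ge-\gamma(G)-CN\zeta\ge-g-4K\ell-CN\zeta .$$

As $\ell\le\sqrt N$, all the error terms are $o(N/k)$. ∎

### 1.5 Transition times

Let $A$ and $B$ be disjoint nonempty sets, the metastable phase and the target. Let $\mu_A$ be $\mu$ conditioned on $A$. Denote by $\tau$ the first hitting time of $B$, and by $T_k$ its mean under $P_k$.

For the single-flip chain $X$ put $\phi(x)=\mathbb P_x(\tau>Nt)$. Our relaxation hypothesis concerns only this chain:

- **(R1)** $\mathbb P_x(X_{Nt}\in\cdot\,,\ \tau>Nt)=\phi(x)\mu_A+o(1)$, uniformly in $x$.
- **(R2)** $\mu_A(\phi)\to1$.
- **(R3)** $\mathbb P_x(X_s\in B)\to1$, uniformly in $x\in B$ and $Nt\le s\le2Nt$.

In words, within $t$ sweeps the chain either reaches $B$ or equilibrates in $A$, and both sets hold it on this time scale.

Let $M_D$ be the restriction of a matrix $M$ to $D=B^c$, with functions on $D$ extended by zero. Write $1-\lambda_M$ for its spectral radius. A *Perron vector* is a nonnegative eigenvector for this eigenvalue. Describing metastability through such vectors is standard; see [15].

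**Lemma 4.** *Assume (R1)–(R3).*

*(a) For $M\in\{Q,P,\hat P\}$ we have $n\lambda_M\to0$. A right Perron vector of $M_D$ with maximum $1$ equals $\phi+o(1)$. A left Perron probability vector equals $\mu_A+o(1)$.*

*(b) If the initial state satisfies $\phi(x)\to1$, then $T_k\sim1/\lambda_P$ and $T_1\sim k/\lambda_Q$. Under $P$, the ratio $\tau/T_k$ converges to a unit exponential variable, with all moments.*

*(c) If $x$ and $x'$ differ at no more than $\ell$ sites, then $\phi(x)-\phi(x')=o(1)$.*

*Proof.* (a) Iterating (R1) and (R2) gives $\mathbb P_x(\tau>4Nt)=\phi(x)+o(1)$. Applying (R1) to the last $Nt$ steps then shows that the killed law is $\phi(x)\mu_A+o(1)$ at every time in $[Nt,4Nt]$. If $\tau\le Nt$, then by (R3) the chain is w.h.p. in $B$ at the first multiple of $k$ after $\tau+Nt$. So observing it only at multiples of $k$ changes the killed law at time $nk$ by $o(1)$. With Lemma 2, this gives for all three matrices

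$$M_D^n(x,\cdot)=\phi(x)\mu_A+o(1). \tag{5}$$

Let $r=(1-\lambda_M)^n$. The row sums in (5) give $r\le1+o(1)$. For fixed $\eta>0$, the indicator $g$ of $\{\phi\ge1-\eta\}$ satisfies $M_D^ng\ge(1-\eta-o(1))g$. Hence $r\to1$.

A right Perron vector $f$ with maximum $1$ therefore obeys $f=\mu_A(f)\phi+o(1)$. Evaluating at the maximum gives $\mu_A(f)\to1$. A left Perron probability vector obeys $\alpha=\alpha(\phi)\mu_A+o(1)$, and comparing masses gives $\alpha(\phi)\to1$.

(b) For $M=P$ or $Q$, let $w(x)$ be the mean hitting time of $B$. Started from $\alpha$, the hitting time is geometric, so $\alpha(w)=1/\lambda_M\gg n$. Since $0\le w-M_D^nw\le n$, the argument used for $f$ gives $w/\max w=\phi+o(1)$. Integrating against $\alpha$ gives $\max w\sim1/\lambda_M$.

This proves $T_k\sim1/\lambda_P$. The exponential limit follows because the killed law after $n$ steps is $\alpha+o(1)$. The bound on $\max w$ gives uniform exponential tails, so the moments converge.

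Let $\tau'$ be the first multiple of $k$ at which $X$ is in $B$. Then $\mathbb E_x\tau'\sim k/\lambda_Q$. By (R3) and the Markov property,

$$0\le\mathbb E_x(\tau'-\tau)\le2Nt+o(k/\lambda_Q)=o(k/\lambda_Q).$$

(c) By (R3) and the first part of the proof, $\phi(x)=\mathbb P_x(X_{2Nt}\in A)+o(1)$. Record a trajectory by the sites drawn and the strategies chosen. For a given record, the trajectories from $x$ and $x'$ differ only at those initial disagreements that have not yet been drawn. If $\ell_s$ of them remain at step $s$, the fields differ by a vector of squared norm at most $4K\kappa\ell\ell_s$.

The relative entropy between $p(\cdot|h)$ and $p(\cdot|h')$ is at most $(h-h')^2/2$, and $\sum_s\mathbb E\ell_s\le N\ell$. So the two laws of the record have relative entropy at most $2K\kappa\ell^2\to0$. All initial disagreements are drawn by time $2Nt$ w.h.p. Pinsker's inequality finishes the proof. ∎

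## 2. Decay of metastable states

### 2.1 The decay law

**Theorem 1.** *Assume (1), (2) and (R1)–(R3), and let the initial state satisfy $\phi(x)\to1$. Then*

$$T_k=(1+o(1))\,k^{-1}\,T_1^{\,1+\frac{k-1}{2N}}. \tag{6}$$

*The decay time divided by $T_k$ converges to a unit exponential variable, with all moments.*

*Proof.* The last statement is part of Lemma 4(b). To prove (6) we show that $\lambda_P\sim\lambda_Q^{1+\varepsilon}$.

Let $\psi$ be a right Perron vector of $Q_D$ with maximum $1$. Let $\alpha$ be a left Perron probability vector of $P_D$, and write $\alpha=\nu f/Z$ with $\max f=1$. Then $f$ is a right Perron vector of $\hat P_D$. By Lemma 4,

$$\psi=\phi+o(1),\qquad f=\phi+o(1),\qquad \alpha=\mu_A+o(1). \tag{7}$$

In particular $\ell$ flips change $\psi$ by $o(1)$.

By reversibility, $\mu\psi/\mu(\psi)$ is a left Perron vector of $Q_D$, so it also equals $\mu_A+o(1)$. Evaluating it on $A$ gives $\mu(\psi)\sim\mu(A)$. Put $\Phi=\lambda_Q\mu(A)$. The Dirichlet form of $\psi$ satisfies

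$$\mathcal E_Q(\psi):=\tfrac12\sum_{x,y}\mu(x)Q(x,y)(\psi(y)-\psi(x))^2=\lambda_Q\mu(\psi^2)\le2\Phi. \tag{8}$$

*Step 1: the transition region has small mass.* Let

$$\mathcal T=\{\tfrac15\le\psi\le\tfrac45\},\qquad \mathcal T'=\{\tfrac16\le\psi\le\tfrac56\}\supset\mathcal T^\ell .$$

By (5), from any point of $\mathcal T'$ the chain $Q$ is in $\{\psi\ge0.9\}$ after $n$ steps with probability at least $1/7$. The spectral theorem gives $\mathcal E_{Q^n}\le n\mathcal E_Q$. Hence

$$\mu(\mathcal T')\le C\mathcal E_{Q^n}(\psi)\le Cn\Phi\le N^3\Phi. \tag{9}$$

The set $\mathcal T'$ is nonempty, because $\psi$ passes from $1$ to $0$ in small steps. So (9) implies $|\ln\Phi|\le CN$ and $|\ln\lambda_Q|\le CN$.

*Step 2: the flux through it.* Fix a smooth function $\chi:[0,1]\to[0,1]$ equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac34,1]$. Put $u=\chi(\psi)$. Both $(I-Q)u$ and $(I-P)u$ vanish outside $\mathcal T$. On $\mathcal T$, Taylor's formula gives

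$$|(I-Q)u(x)|\le C\lambda_Q\psi(x)+C\sum_yQ(x,y)(\psi(y)-\psi(x))^2 .$$

Thus $\mu(|(I-Q)u|)\le C\Phi$ by (8).

Next write $(P-Q)u(x)=\sum_y(P-Q)(x,y)(u(y)-u(x))$. The Cauchy–Schwarz inequality, Lemma 1 and (9) give

$$\mu(|(P-Q)u|)\le C\sqrt{\theta\mu(\mathcal T)\,\mathcal E_Q(\psi)}\le C\sqrt{n\theta}\,\Phi=o(\Phi).$$

Since $Q$ is reversible and $u=0$ on $B$, we also have $\mu(\psi(I-Q)u)=\lambda_Q\mu(u\psi)\sim\Phi$. Together with $f=\psi+o(1)$, these three estimates yield

$$\mu\big(f(I-P)u\big)\sim\Phi,\qquad \mu\big(|(I-P)u|\big)\le C\Phi. \tag{10}$$

*Step 3: the weight $e^{-\varepsilon G}$.* The eigenvalue equation for $\alpha$ gives the exact identity

$$\lambda_P\,\alpha(u)=\alpha\big((I-P)u\big)=Z^{-1}\mu\big(e^{-\varepsilon G}f(I-P)u\big), \tag{11}$$

and $\alpha(u)\to1$ by (7).

By (9), Lemma 3 applies to $U=\mathcal T$ with $W=\Phi$. So $e^{-\varepsilon G}\sim\Phi^\varepsilon$ on $\mathcal T$ outside a set of mass $\Phi N^{-k}$. Everywhere we have $e^{-\varepsilon G}\le e^{Ck}\Phi^\varepsilon$, so the exceptional set contributes $o(\Phi^{1+\varepsilon})$ to the last sum in (11). By (10),

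$$\lambda_P\sim\Phi^{1+\varepsilon}/Z .$$

Lemma 3 also applies to $U=\{\psi\ge\frac12\}$ with $W=\mu(A)$, because $\mu(U^\ell)\le4\mu(\psi)$. Hence $e^{-\varepsilon G}/\mu(A)^\varepsilon\to1$ in $\mu_A$-probability. By (7), both $f$ and the ratio $\alpha/\mu_A=\mu(A)e^{-\varepsilon G}f/Z$ tend to $1$ in $\mu_A$-probability. It follows that $Z\sim\mu(A)^{1+\varepsilon}$, and so $\lambda_P\sim\lambda_Q^{1+\varepsilon}$.

Lemma 4(b) now gives $T_k\sim(T_1/k)^{1+\varepsilon}$. This is (6), because $k^\varepsilon\to1$, $\ln T_1=O(N)$ and $\varepsilon=\frac{k-1}{2N}+O(k/N^2)$. ∎

The theorem holds for every sequence $k$ satisfying (2). The error in (6) is therefore uniform over $1\le k\le k_N$ whenever $k_N^4\kappa t\to0$.

### 2.2 Dense networks and expanders

We now verify the relaxation hypothesis for two classes of networks satisfying (1). In both, $\delta>0$ is a sufficiently small constant.

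**(D) Dense networks with couplings of either sign.** Let $|J_{ij}|\le K/N$, and put

$$v(h)=J\tanh h+H-h,\qquad a(h)=\operatorname{diag}(1-\tanh^2h_i).$$

The zeros of $v$ are the mean-field equilibria. The eigenvalues of $Ja(h)$ are real, and an equilibrium is *stable* if they are all below $1$. We assume uniform nondegeneracy: for some $c_0>0$, no eigenvalue lies within $c_0$ of $1$ whenever $\max_i|h_i|\le K$ and $\|v(h)\|\le c_0\sqrt N$.

We also assume that there are at least two stable equilibria. For an equilibrium $z$ let

$$U_z(\delta)=\{x:\|a(z)^{1/2}(h(x)-z)\|\le\delta\sqrt N\}.$$

Take $A=U_z(\delta)$ for one stable $z$, and let $B$ be the union of these sets over the other stable equilibria.

Nondegeneracy survives perturbations of $J$ of norm $o(1)$ that keep the entries $O(1/N)$. For finitely many groups of agents with positive limiting proportions, it reduces to nondegeneracy of the solutions of the finite-dimensional mean-field equation. Subject to that condition, (D) covers dense stochastic block models, random fields with finitely many values, and Hopfield networks with finitely many binary patterns.

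**(E) Ferromagnetic expanders.** Fix $J_0>0$ and $H_0$ such that $m=\tanh(J_0m+H_0)$ has three solutions $m_-<m_0<m_+$. They are the critical points, all nondegenerate, of

$$F(m)=\tfrac{1+m}2\ln\tfrac{1+m}2+\tfrac{1-m}2\ln\tfrac{1-m}2-\tfrac12J_0m^2-H_0m .$$

Let $J_{ij}\ge0$ and $H_i=H_0$, and assume

$$\max_i\Big|\sum_jJ_{ij}-J_0\Big|\to0,\qquad\Big\|J-\frac{J_0}N\mathbf 1\mathbf 1^T\Big\|\to0,\qquad\kappa\ln^2N\to0 .$$

With $m(x)=N^{-1}\sum_ix_i$, take $A=\{|m-m_-|\le\delta\}$ and $B=\{|m-m_+|\le\delta\}$. This class contains the complete graph. It also contains, w.h.p., Erdős–Rényi graphs of mean degree $d\gg\ln^2N$ with coupling $J_0/d$ on each edge.

**Theorem 2.** *In the classes (D) and (E), the hypotheses (R1)–(R3) hold with $t=\lceil\ln^2N\rceil$. For every initial state in $A$ we have $T_1\ge e^{cN}$, and (6) holds whenever $k^4\kappa\ln^2N\to0$. In the class (E), $N^{-1}\ln T_1\to F(m_0)-F(m_-)$.*

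For dense networks this range includes all $k\le N^{1/5}$.

Mixing within a phase is known on the complete graph [16] and, from suitable initial states, on random regular graphs [17, 18]. We need arbitrary initial states, including those near unstable equilibria, so we give a proof.

*Proof.* Appendices A and B establish three properties of the single-flip chain.

1. From any state it reaches $A\cup B$ within $t/2$ sweeps w.h.p.
2. From $A$ it w.h.p. avoids $B$ for $e^{cN}$ steps. Started in either set, it is w.h.p. in that set at any given time between $t/2$ and $2t$ sweeps.
3. Two copies started in $A$ can be coupled so as to meet within $t/2$ sweeps w.h.p.

Property 2 gives (R2), (R3), $T_1\ge e^{cN}$ and $\phi\to1$ on $A$. The law of a copy started from $\mu_A$ is always dominated by $\mu/\mu(A)$. By property 2 it therefore equals $\mu_A+o(1)$ between $t/2$ and $t$ sweeps. By property 3 the same holds for any start in $A$. Property 1 and the strong Markov property give (R1), so Theorem 1 applies.

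On the complete graph, $m$ is a birth-and-death chain with level masses $\bar\mu(m)=N^{O(1)}e^{-NF(m)}$. Its mean time to climb one level from $m$ is $\sum_{m'\le m}\bar\mu(m')/\bar\mu(m)$ divided by the probability of an upward step. Summing over levels gives

$$T_1=N^{O(1)}e^{N(F(m_0)-F(m_-))}. \tag{12}$$

On any other network in (E), $\mu$ differs from its complete-graph value by a factor $e^{o(N)}$, and flip probabilities differ by bounded factors. So the smallest Rayleigh quotient of $I-P_1$ over functions vanishing on $B$ changes by a factor $e^{o(N)}$. By Lemma 4(b) with $k=1$, so does $T_1$. ∎

### 2.3 Position of the minimum

Suppose that Theorem 1 applies and that $N^{-1}\ln T_1\to\Delta>0$. For each fixed $k$,

$$\frac{T_k}{T_1}\longrightarrow r(k)=\frac{e^{(k-1)\Delta/2}}k .$$

The corresponding ratio of variances tends to $r(k)^2$.

The quotient $r(k+1)/r(k)=e^{\Delta/2}k/(k+1)$ increases with $k$. So $r$ decreases up to

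$$k^*=\Big\lceil\frac1{e^{\Delta/2}-1}\Big\rceil$$

and increases afterwards. If the fraction is an integer, $k^*$ and $k^*+1$ tie. Apart from this tie, uniformity in (6) shows that for large $N$ the value $k^*$ minimises $T_k$ in any range $k\le k_N$ with $k_N\to\infty$ and $k_N^4\kappa t\to0$.

Within this range, simultaneous play does not help at all if $\Delta>\ln4$. For small $\Delta$ the best group size is about $2/\Delta$, and it shortens the decay by a factor of about $2/(e\Delta)$. On the complete graph no larger group does better.

**Theorem 3.** *Let $J_{ij}=J_0/N$ for $i\ne j$, in the setting (E). Start from a state with $|m-m_-|\le2/N$, and put $\Delta=F(m_0)-F(m_-)$. Then*

$$T_k\ge N^{-C}e^{ck}\,T_1\qquad\text{for }N^{1/5}\le k\le N .$$

*For all large $N$, the minimiser of $T_k$ over $1\le k\le N$ is $k^*$. In the case of a tie it is $k^*$ or $k^*+1$.*

*Proof.* Appendix C shows that $T_k\ge N^{-C}e^{N\Delta+ck}$ in this range. With (12) this gives the inequality, so no $k\ge N^{1/5}$ is a minimiser. Theorem 2 covers all smaller $k$. ∎

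Thus $k_{\min}/N$ is of order $1/N$, as asserted in [5]. For the main parameters used there ($\beta J=1.9$, with the field at $0.8$ of its critical value), one finds $\Delta\approx0.024$ and $k^*$ a little above $80$. This is comparable to the system sizes studied in [5], so those computations are still far from the limit.

## Conclusion

For the $k$-flip Ising game with Gumbel noise, symmetric couplings and bounded fields, we have proved:

- the decay law (6), under (R1)–(R3) and in the range (2);
- the same law for nondegenerate dense networks and bistable ferromagnetic expanders, whenever $k^4\kappa\ln^2N\to0$;
- the value of $k_{\min}$, up to a tie, within these ranges, and among all $k$ on the complete graph.

The results do not cover networks of bounded degree. For $k$ proportional to $N$ we have only a lower bound on $T_k$, and only on the complete graph. Some restriction on the network is to be expected there, since strong synchrony can cause oscillations [19].

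## Appendix A. Relaxation on dense networks

Write $\mathcal L=N(P_1-I)$ for the drift per sweep, and use the same symbol for coupled chains. Two copies are always coupled by using the same site and the same uniform variable. After an update at $i$ they disagree there with probability $\frac12|\tanh h_i-\tanh h_i'|$.

We have $\mathcal Lh=v(h)$. One flip moves $h$ by at most $2K/\sqrt N$, and a selected spin flips with probability at least $c$.

The derivative $Ja(h)-I$ of $v$ is Lipschitz with constant $K/\sqrt N$, as one sees from the Frobenius norm. Its inverse is bounded at the points covered by the nondegeneracy assumption. By the quantitative inverse function theorem, distinct equilibria are at least $c\sqrt N$ apart. By the same theorem, a field $h=h(x)$ with $\|v(h)\|\le c\sqrt N$ lies within $C\|v(h)\|$ of an equilibrium. So the sets $U_z(3\delta)$ are disjoint, and $\|v\|^2\ge c_\delta N$ outside all the $U_z(\delta/2)$.

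On $U_z(3\delta)$ put $u=a(z)^{1/2}(h-z)$ and $\Sigma=a(z)^{1/2}Ja(z)^{1/2}$. Then

$$\mathcal Lu=(\Sigma-I)u+O(\delta\|u\|). \tag{13}$$

One flip changes any bounded quadratic form in $u$ by at most $C(1+\|u\|)/\sqrt N$.

**Property 2.** For stable $z$, (13) gives $\mathcal L\|u\|^2\le C-c\|u\|^2$. By the bound on increments, $W=e^{\gamma\|u\|^2}$ satisfies $\mathcal LW\le C-cW$ for a small constant $\gamma$. Optional stopping shows that a chain started in $U_z(\delta)$ w.h.p. stays in $U_z(2\delta)$ for $e^{cN}$ steps.

If the chain is killed on leaving $U_z(2\delta)$, the mean of $W$ after $s$ sweeps is at most $C+e^{\gamma\delta^2N-cs}$. Markov's inequality then puts it in $U_z(\delta)$ w.h.p. for any $s\in[t/2,2t]$.

**Property 1.** We start from Hopfield's Lyapunov function [20]. With $m_i=\tanh h_i$, it is

$$\Lambda(h)=\sum_i\big(h_im_i-\ln(2\cosh h_i)\big)-\tfrac12m^TJm-H\cdot m .$$

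Its gradient is $-a(h)v(h)$, and its Hessian is bounded on $[-K,K]^N$. Hence $|\Lambda|\le CN$ and $\mathcal L\Lambda\le C-c\|v\|^2$.

Near an unstable $z$, split $u=u_++u_-$ along the eigenspaces of $\Sigma$ with eigenvalues above and below $1$. Put $q=\|u_+\|^2-\eta\|u_-\|^2$. The jumps of $u$ are $\pm2$ times the columns of $\Sigma a(z)^{-1/2}$. So their squares contribute at least $c$ to $\mathcal L\|u_+\|^2$ and at most $C$ to $\mathcal L\|u_-\|^2$. Choosing $\eta$ small and then $\delta$ small, we obtain from (13)

$$\mathcal Lq\ge c(1+\|u\|^2)\qquad\text{on }U_z(3\delta).$$

The squares of the $N$ possible increments of $q$ sum to at most $C(1+\|u\|^2)$, and each increment is bounded. Let $\Psi(q)=\operatorname{arsinh}(q/L)$, so that $|\Psi''|\le\Psi'/L$. For a large constant $L$,

$$\mathcal L\Psi(q)\ge\frac{(c-C/L)(1+\|u\|^2)}{\sqrt{L^2+q^2}}\ge c',\qquad|\Psi(q)|\le C\ln N .$$

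Let $\omega_z\ge0$ be a Lipschitz function of $\|u\|^2/N$ that equals $1$ on $U_z(\delta)$ and $0$ outside $U_z(2\delta)$. One flip changes it by $O(1/N)$, so $\mathcal L(\omega_z\Psi(q))\ge-C\ln N$. Define

$$V=L'\,\frac{\ln N}N\,\Lambda-\sum_{z\text{ unstable}}\omega_z\Psi(q_z).$$

On $U_z(\delta/2)$ with $z$ unstable, $\mathcal LV\le-c'+o(1)$. Elsewhere outside $A\cup B$, we have $\mathcal LV\le(C-cL')\ln N\le-1$ if the constant $L'$ is large. Since $|V|\le C\ln N$, the mean time to reach $A\cup B$ is $O(\ln N)=o(t)$ sweeps.

**Property 3.** Let two copies lie in $U_z(2\delta)$ with $z$ stable. Let $d$ be the number of disagreements, and put $Y=N\|u-u'\|^2$. Then $\sum_i|h_i-h_i'|\le C\sqrt Y$. The difference $x-x'$ changes at total rate at most $d+C\sqrt Y$, and $u-u'$ obeys (13). Hence

$$\mathcal Ld\le-d+C\sqrt Y,\qquad\mathcal LY\le-cY+C(d+\sqrt Y).$$

For a large constant $C_1$ this gives $\mathcal L(Y+C_1d)\le C-c(Y+C_1d)$. After $C\ln N$ sweeps, with probability at least $1/2$, either a copy has left $U_z(2\delta)$ or $d\le C$.

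When $1\le d\le C$, a step lowers $d$ with probability at least $c/N$ and raises it with probability at most $C/N$. So the copies then meet within one sweep with probability at least $c$. There is time for order $\ln N$ such attempts, and by property 2 w.h.p. neither copy leaves $U_z(2\delta)$. ∎

## Appendix B. Relaxation on expanders

We use Freedman's inequality [21]. A martingale with increments bounded by $b$ and total conditional variance at most $V$ deviates by $s$ or more with probability at most $2\exp(-s^2/(2V+2bs))$.

**Property 2.** For every configuration,

$$\|h(x)-(J_0m+H_0)\mathbf 1\|=o(\sqrt N). \tag{14}$$

Thus $\mathcal Lm=\tanh(J_0m+H_0)-m+o(1)$. Over any bounded number of sweeps, $m$ follows the corresponding differential equation to any fixed accuracy, except with probability $e^{-cN}$.

This proves property 2. It also shows that from $A$ the chain w.h.p. keeps $|m-m_-|\le2\delta$ for $e^{cN}$ steps. Finally, from outside $\mathcal Z=\{|m-m_0|<\delta\}$ it w.h.p. reaches $A\cup B$ in $O(1)$ sweeps.

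**Property 3.** Put $\eta=4\delta$ and $h_-=J_0m_-+H_0$. For small $\delta$ we have $\tanh'\le(1-c)/J_0$ within $2J_0\eta$ of $h_-$. Define

$$\bar x_0=X_0,\qquad\bar x_{s+1}=(1-\tfrac1N)\bar x_s+\tfrac1N\tanh h(X_s).$$

Each coordinate of $J(X_s-\bar x_s)$ is a geometrically discounted sum of martingale differences, with increments at most $C\kappa$ and total variance at most $C\kappa$. So w.h.p. all these coordinates are $o(1)$ for $s\le Nt$.

Let $w_s$ have coordinates $\max(|\bar x_{s,i}-m_-|-\eta,0)$. Then $|h_i-h_-|\le J_0\eta+(Jw_s)_i+o(1)$, and therefore

$$|\tanh h_i-m_-|\le\eta+(Jw_s)_i .$$

By (14), the left side exceeds $\eta$ only on a set of $o(N)$ sites. The restriction of $J$ to the rows in such a set has norm $o(1)$. By convexity,

$$\|w_{s+1}\|\le\Big(1-\frac{1-o(1)}N\Big)\|w_s\| .$$

After $2\ln N$ sweeps we thus have $\|w_s\|=o(1)$, and every field is within $2J_0\eta$ of $h_-$. While this holds for both copies, their number of disagreements satisfies $\mathcal Ld\le-cd$. They meet within $C\ln N$ further sweeps w.h.p.

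**Property 1.** It suffices to show that from any state the chain leaves $\mathcal Z$ within $C\ln N$ sweeps with probability at least $1/3$. We create a small ordered difference between two copies and show that it grows.

*A spectral fact.* The matrix $J$ has one eigenvalue $\lambda_1=J_0+o(1)$, with a unit eigenvector $\mathbf v$ such that $\mathbf v\cdot\mathbf 1\sim\sqrt N$. The other eigenvalues are $o(1)$. Choose an integer $r=o(\ln N)$ with $\|J^r-\lambda_1^r\mathbf v\mathbf v^T\|\le N^{-2}$. The row sums of $J^r$ are $N^{o(1)}$, so

$$\mathbf v_i=N^{-1/2+o(1)},\qquad(J^r)_{ij}=N^{-1+o(1)}. \tag{15}$$

*Concentration of the fields.* Let $n_0=\lfloor N\ln N/(10K)\rfloor$ and $M=I+(J-I)/N$. For coupled copies, the vector $\mathbf d_s$ of disagreement indicators satisfies $\mathbb E[\mathbf d_{s+1}\mid\text{past}]\le M\mathbf d_s$. So changing spin $j$ changes the mean of $h_i$, $s$ steps later, by at most $2(JM^s)_{ij}$. For $s\le n_0$, (15) gives

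$$\sum_j(JM^s)_{ij}^2\le K\kappa e^{-s/N}+N^{-0.7}.$$

The Doob martingale of $h_i(X_s)$ therefore has increments and total variance $o(1/\ln N)$. By Freedman's inequality, from any fixed start, w.h.p. all fields stay within $o(1)$ of their means for $n_0$ steps.

*Growth of a difference.* Start two copies $X\le X'$ with $d_0\ge N^{0.4}$ disagreements. We claim that w.h.p. either a copy leaves $\mathcal Z$ within $n_0$ steps, or $d_{n_0}\ge N^cd_0$.

Call the concentration event for both copies *good*. Let $a_i(s)$ be the minimum of $\tanh'$ on the interval between the two mean fields at $i$, widened by the $o(1)$ error. These numbers are deterministic and lie in $[c,1]$. We may assume that both copies can stay in $\mathcal Z$ on the good event, since otherwise the claim holds. Then (14) and $J_0(1-m_0^2)>1$ give, for small $\delta$,

$$\frac{J_0}N\sum_ia_i(s)\ge1+c .$$

Put $M_s=I+(\operatorname{diag}(a_i(s))J-I)/N$. The coupling preserves order. So whenever the fields at time $s$ are as in the good event, $\mathbb E[\mathbf d_{s+1}\mid\text{past}]\ge M_s\mathbf d_s$.

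The row vectors $g_s=\mathbf 1^TM_{n_0-1}\cdots M_s$ have entries in $[0,N^{0.1}]$, and $\mathbb Ed_s\le N^{0.1}d_0$. A step changes $\mathbf d_s$ with probability at most $Cd_s/N$. So the martingale part of $g_s\mathbf d_s$ has total variance at most $CN^{0.3}d_0\ln N=o(d_0^2)$. On the good event its drift is nonnegative. Hence w.h.p. $d_{n_0}\ge g_0\mathbf d_0-d_0$.

It remains to bound $g_0\mathbf d_0$. Entrywise, the product of the first $rN$ matrices $M_s$ is at least

$$\big((1-\tfrac1N)I+\tfrac cNJ\big)^{rN}\ge(c/e)^rJ^r .$$

By (15) it maps $\mathbf d_0$ to a vector at least $N^{-1-o(1)}d_0\mathbf 1$.

Now consider nonnegative vectors $w$ whose average $\bar w$ satisfies $\|w\|\le2J_0\sqrt N\,\bar w$. This cone contains $\mathbf 1$. Since $Jw=J_0\bar w\mathbf 1+o(\|w\|)$, each $M_s$ preserves the cone and multiplies $\bar w$ by at least $1+c/N$. As $rN=o(n_0)$, we get $g_0\mathbf d_0\ge N^cd_0$. This proves the claim.

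*Creating a difference.* Start $X$ and $X'$ at the same state, and raise all fields of $X'$ by $N^{-0.55}$ during the first sweep only. The two path laws have relative entropy at most $N^{-0.1}$, so they differ by $o(1)$.

In that sweep w.h.p. at least $N/2$ sites are drawn. At its last update in the sweep, each of them becomes a disagreement with conditional probability at least $cN^{-0.55}$. So w.h.p. the sweep ends with $X\le X'$ and $d\ge N^{0.4}$.

Since $d\le N$, a bounded number of applications of the claim shows that w.h.p. one of the copies leaves $\mathcal Z$. Their laws agree up to $o(1)$, so $X$ leaves with probability at least $\frac12-o(1)$. ∎

## Appendix C. Large $k$ on the complete graph

Let $k\ge N^{1/5}$ and $\rho=k/N$. Put $\beta(m)=\tanh(J_0m+H_0)$. The average of the vector $b$ in (4) is $\bar b=\beta(m)-m+O(1/N)$.

We use Hoeffding's inequality [22]. A centred sum $S$ of $k$ bounded terms, independent or sampled without replacement, satisfies $\mathbb Ee^{sS}\le e^{Cks^2}$.

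Let $P^{[m]}$ be the $k$-flip matrix in which all agents respond to the fixed field $J_0m+H_0$. It is reversible for the product measure $\pi_m$ with mean spin $\beta(m)$. The true fields differ from $J_0m(x)+H_0$ by $O(1/N)$, so $P(x,y)\le CP^{[m(x)]}(x,y)$.

Let $g(m)$ rise linearly from $0$ to $1$ across the middle third of $[m_-,m_0]$ and be constant on either side. Put $\tilde\nu=\mu e^{-\gamma kg(m)}$.

**Claim.** *For a small constant $\gamma>0$ and a large constant $L$, we have $\tilde\nu P(x)\le\tilde\nu(x)$ whenever $N\bar b^2\ge L\ln N$.*

*Proof for $\rho\le\rho_0$, where $\rho_0$ is a small constant.* By (4),

$$\mu P(x)/\mu(x)\le\mathbb E\exp\big(\tfrac12\xi^TJ\xi-\tfrac12b_R^TJb_R\big).$$

Given $R$, the first term in the exponent is centred and is bounded in modulus by $C\rho(1+k^{-1}(\sum\xi_i)^2)$. By Hoeffding's inequality its exponential has mean at most $1+C\rho^2$.

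For the second term write $\sum_{i\in R}b_i=k\bar b+\sqrt k\,\zeta$. Then

$$-\tfrac12b_R^TJb_R=-\tfrac12J_0\rho k\bar b^2-J_0\rho\sqrt k\,\bar b\,\zeta+\tfrac12J_0\rho\Big(\frac1k\sum_{i\in R}b_i^2-\zeta^2\Big).$$

The last term is bounded in modulus by $C\rho(1+\zeta^2)$. By the variance formula for sampling without replacement, its mean is at most $C\rho\bar b^2+C\rho^2$. The Cauchy–Schwarz and Hoeffding inequalities now give

$$\mu P(x)/\mu(x)\le\exp\big(\rho^2(C-cN\bar b^2)\big).$$

One step changes $\gamma kg$ by at most $C\gamma\rho^2N$. It changes it only when $m$ is within $2\rho_0$ of the middle third, where $\bar b^2\ge c$. So the claim holds for small $\gamma$.

*Proof for $\rho\ge\rho_0$.* Let $m=m(x)$, $m'=m(y)$ and $s=m'-m$. Reversibility of $P^{[m']}$ gives

$$\mu(y)P(y,x)/\mu(x)\le Ce^{-J_0Ns^2/2}P^{[m']}(x,y).$$

Under $P^{[m']}(x,\cdot)$ the increment of $m$ has mean $\rho(\beta(m')-m)=\rho\bar b+O(|s|+1/N)$. By Hoeffding's inequality, the right side summed over the level $m'$ is at most $Ce^{-cN(s^2+\bar b^2)}$.

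Since $g$ is constant near the zeros of $\beta(m)-m$, we have $|g(m')-g(m)|\le C(s^2+\bar b^2)$. For small $\gamma$ this gives $\tilde\nu P(x)/\tilde\nu(x)\le CNe^{-cN\bar b^2/2}\le1$. ∎

**The lower bound on $T_k$.** Let $\omega=L'\sqrt{\ln N/N}$ with $L'$ a large constant. Put $m_*=m_0-\omega$ and $\mathcal C=\{|m-m_-|\le\omega\}$. The claim applies on $U=\{m<m_*\}\setminus\mathcal C$.

Start the chain from the measure $\tilde\nu$ restricted to $\mathcal C$, and stop it at its first step to a state outside $U$. By the claim and induction on the number of steps, its occupation measure on $U$ is at most $\tilde\nu$. Let $q(x)$ be the probability of reaching $\{m\ge m_*\}$ before returning to $\mathcal C$. Then

$$\sum_{x\in\mathcal C}\tilde\nu(x)q(x)\le\sum_{x:\,m(x)<m_*}\tilde\nu(x)P(x,\{m\ge m_*\}). \tag{16}$$

Take $x$ at a level $m<m_*$. By invariance of $\pi_m$ and permutation symmetry, the probability that $P^{[m]}$ moves $x$ to level $m_*$ or above is at most the $\pi_m$-mass of those levels divided by that of the level $m$. Since $\beta(m)\le\beta(m_*)<m_*$, the Chernoff bound and Stirling's formula give

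$$P(x,\{m\ge m_*\})\le CN\exp\Big(-N\big[F(m_*)-F(m)+\tfrac12J_0(m_*-m)^2\big]\Big).$$

At each level either $g(m)=1$ or $m_*-m\ge c$. Also $NF(m_*)=NF(m_0)-O(\ln N)$. So the right side of (16) is at most $N^Ce^{-NF(m_0)-ck}$.

The function $q$ depends only on $m$, and each level in $\mathcal C$ has $\tilde\nu$-mass at least $N^{-C}e^{-NF(m_-)}$. Therefore

$$\max_{\mathcal C}q\le N^Ce^{-N\Delta-ck}.$$

The chain starts in $\mathcal C$, the target $B$ lies in $\{m\ge m_*\}$, and each excursion from $\mathcal C$ takes at least one step. Hence $T_k\ge1/\max_{\mathcal C}q\ge N^{-C}e^{N\Delta+ck}$. ∎
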